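# Conditioning, sample size, and computation in poisoned regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear regression can survive the replacement of a fraction $\varepsilon$ of its $n$ training points. With unlimited computation, the condition number $\kappa$ of the $d$ features plays no role. For efficient algorithms, the trade-off among $n$, $\kappa$ and the prediction error has been open even for Gaussian features. We determine it up to logarithmic factors, with polynomial-time upper bounds and matching lower bounds for statistical queries and low-degree tests. Above $n\approx d+\varepsilon^2d^2$, the condition number is irrelevant and the excess risk, in units of the noise variance, is $d/n+\varepsilon^2+\varepsilon^{3/2}d^{1/2}n^{-1/4}$. The last term is purely computational. For $d\ll n\ll\varepsilon^2d^2$, the risk is $d/n+\varepsilon\kappa$ when $\varepsilon\kappa$ is small, and it is unbounded once $\varepsilon\kappa$ exceeds a constant. Our main tool is a sum-of-squares certificate of fixed degree for the sparse singular values of a Gaussian matrix. We also obtain the corresponding rate for overparameterized models with power-law spectra, which can be polynomially slower than the statistical rate.

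## 1. Conditioning and robustness in regression

An attacker who edits training data has the most leverage along directions in which the features barely vary. A few planted points can supply most of the empirical variance in such a direction, and so dictate the fit. A learner who inspects every direction is not fooled: For Gaussian features with unknown covariance, regression depth attains the minimax excess risk $\sigma^2(d/n+\varepsilon^2)$, where $\sigma^2$ is the noise variance [10]. No efficient way to carry out that inspection is known.

Efficient regression methods fall into two groups. The first uses fourth or higher moments of the features [2, 3, 8, 13]. These methods tolerate any condition number, but their guarantees need at least about $d^2$ samples. The second uses only second moments [1, 5, 12, 17]. These methods can work with nearly linearly many samples, but they need the covariance to be known or well conditioned.

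Adil, Błasiok, Chen and Sridharan [1] single out the trade-off among samples, conditioning, running time and error as unresolved. For $\varepsilon\kappa\lesssim1$, they reach risk $O(\sigma^2\varepsilon\kappa)$ in nearly linear time from $\tilde O(d/\varepsilon^4)$ samples, and give statistical-query evidence that smaller risk needs a sample size quadratic in $d$. For larger $\kappa$, they prove a low-degree lower bound of $\tilde\Omega(\min\{d\varepsilon^2\kappa^2,\varepsilon^2d^2\})$ samples. That bound leaves room for a sample cost that grows gradually with $\kappa$.

This leaves two questions. How many samples does an efficient learner need to overcome a given condition number (RQ1)? Once it has them, how small can its risk be (RQ2)?

The closest work on the algorithmic side is by Diakonikolas, Hopkins, Pensia and Tiegel [6]. They certify that no $\varepsilon n$ Gaussian points carry much variance in any direction, provided that $n$ exceeds $d+\varepsilon^2d^2$ by a small power of $d$. The degree of their certificate grows as that power shrinks. They apply it to robust mean and covariance estimation, and prove lower bounds near $\varepsilon^2d^2$ for those tasks. Whitening with their estimator is thus a route to regression near this sample size. It does not tell us whether regression needs that many samples, or what the best risk is.

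Section 2 defines the problem and the estimators, and Section 3 summarizes the results. Upper bounds are in Section 4, lower bounds in Section 5, and overparameterized models in Section 6. All proofs are in the appendices.

## 2. Poisoned regression: Problem setup and methods

The clean data are $n$ independent pairs
$$x_i=\Sigma^{1/2}z_i,\qquad y_i=\langle\beta,x_i\rangle+\sigma\xi_i,$$
with $z_i\sim\mathcal N(0,I_d)$ independent of $\xi_i\sim\mathcal N(0,1)$. The parameters $\beta$, $\sigma>0$ and $\Sigma\succ0$ are unknown, and $\Sigma$ has condition number at most $\kappa$. An attacker sees the data and replaces at most $k=\varepsilon n$ pairs arbitrarily, where $k\ge1$ is a known integer. The learner receives the resulting pairs $(\tilde x_i,\tilde y_i)$. Its excess risk is
$$\mathcal R(\hat\beta)=(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta).$$

We assume $d\le n$ and write $L=\log n$, $\bar d=d+L$ and $\operatorname{avg}=\frac1n\sum_{i=1}^n$. The letters $C,c$ denote large and small absolute constants. Matrix norms are operator norms unless marked. As is customary, we count solving a semidefinite program of polynomial size as a polynomial-time step, and we do not track numerical precision.

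**Sum-of-squares certificates:** For polynomials $p,q$ in $b\in\mathbb R^n$ and $u\in\mathbb R^d$, write $p\le_m q$ if
$$q-p=s_0+\Big(m-\sum_ib_i\Big)s_1+\sum_i(b_i^2-b_i)\,q_i .$$
Here $s_0,s_1$ are sums of squares, the $q_i$ are polynomials, and all degrees are at most an absolute constant. Such an identity proves $p\le q$ whenever $b$ is the indicator of at most $m$ points.

Call a list $z_1,\dots,z_n$ *certified* if
$$\pm\big(\operatorname{avg}\langle z_i,u\rangle^2-\|u\|^2\big)\le_{2k}\eta\|u\|^2,\tag{1}$$
$$\operatorname{avg}\,b_i\langle z_i,u\rangle^2\le_{2k}\vartheta\|u\|^2,\tag{2}$$
and, when $n\ge d^2$, also
$$\pm\big(\operatorname{avg}\langle z_i,u\rangle^4-3\|u\|^4\big)\le_{2k}\tau\|u\|^4.\tag{3}$$
The parameters are
$$\eta=C\sqrt{\bar d/n},\qquad\vartheta=CL^2\big(d/n+\sqrt\varepsilon+(\varepsilon^2d^2/n)^{1/4}\big),\qquad\tau=CL^3d/\sqrt n.$$

**Certified covariance estimator:** We use the template of [15], as do [6, 14]. The unknowns are $w\in\mathbb R^n$, $A\in\mathbb R^{d\times d}$ and $z_1',\dots,z_n'\in\mathbb R^d$, subject to
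$$w_i^2=w_i,\qquad\sum_iw_i=n-k,\qquad w_i(\tilde x_i-Az_i')=0,\qquad(z_i')\text{ is certified}.\tag{4}$$
To encode the last condition, write each sum of squares as the squared norm of an unknown matrix times the vector of monomials in $(b,u)$. Give the $q_i$ unknown coefficients, and compare coefficients in $(b,u)$. This produces polynomially many equations of bounded degree.

A semidefinite program finds a *pseudo-expectation* $\tilde{\mathbb E}$ of large constant degree. This is a linear functional on polynomials of that degree which has $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the equations. The estimator is $\hat\Sigma=\tilde{\mathbb E}[AA^\top]$.

**Reweighted least absolute deviations (LAD):** Given $\Gamma\succ0$, choose $w\in[0,1]^n$ with $\sum_iw_i\ge n-k$ to minimize
$$\Big\|\Gamma^{-1/2}\Big(\sum_iw_i\tilde x_i\tilde x_i^\top\Big)\Gamma^{-1/2}\Big\|.$$
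Then let $\hat\beta_\Gamma$ minimize $\sum_iw_i|\tilde y_i-\langle\beta',\tilde x_i\rangle|$ over $\beta'$. Both steps are convex programs. The idea of filtering the features before applying a classical robust loss is due to Pensia, Jog and Loh [17].

## 3. Samples, condition numbers, and computation: Our contributions

The table gives the best value of $\mathcal R/\sigma^2$ for $n\gg d$, small $\varepsilon$ and $\kappa\ge2$. Entries and comparisons involving $n$ hold up to powers of $\log n$. The upper bounds are achieved in polynomial time. The terms $d/n$ and $\varepsilon^2$ are statistically necessary [10]. The other lower bounds hold for statistical queries and low-degree tests.

| Sample size | Condition number | Risk |
|---|---|---|
| $n\gg\varepsilon^2d^2$ | any | $d/n+\varepsilon^2+\varepsilon^{3/2}d^{1/2}n^{-1/4}$ |
| $n\ll\varepsilon^2d^2$ | $\kappa\le c/\varepsilon$ | $d/n+\varepsilon\kappa$ |
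| $n\ll\varepsilon^2d^2$ | $\kappa\ge400/\varepsilon$ | unbounded |

The answer to RQ1 is that the sample cost jumps. Bounded risk takes about $d$ samples when $\varepsilon\kappa\le c$, and about $d+\varepsilon^2d^2$ samples when $\varepsilon\kappa\ge400$. For example, at $\varepsilon=d^{-1/4}$ and $\kappa=400\,d^{1/4}$, the low-degree bound of [1] is about $d$, while our upper and lower bounds are both about $d^{3/2}$.

The first row answers RQ2. For unrestricted $\kappa$ and $\varepsilon^2\ll\varrho\le1$, risk $\varrho\sigma^2$ takes
$$\tilde\Theta\Big(\frac d\varrho+\varepsilon^2d^2+\frac{\varepsilon^6d^2}{\varrho^4}\Big)$$
samples. At $\varrho\approx\varepsilon^2$ this recovers the sample size $\tilde O(d^2/\varepsilon^2)$ of [8].

The upper bound rests on a new certificate (Theorem 2). It replaces the polynomial slack in [6] by a logarithmic one, at a single fixed degree.

## 4. Generalization properties of reweighted LAD

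The first part of our main upper bound does not depend on $\kappa$ or on the size of $\beta$.

**Theorem 1.** *Let $\varepsilon\le c$. Each of the following holds with probability at least $1-1/n$, against every attacker.*

*(a) If $n\ge CL^8(d+\varepsilon^2d^2)$, then*
$$\mathcal R(\hat\beta_{\hat\Sigma})\le C\sigma^2\Big(\frac{\bar d}n+\varepsilon^2\log\frac1\varepsilon+L^2\,\frac{\varepsilon^{3/2}d^{1/2}}{n^{1/4}}\Big).$$

*(b) If $n\ge C\bar d$ and $\varepsilon\kappa\le c$, then $\mathcal R(\hat\beta_I)\le C\sigma^2(\bar d/n+\varepsilon\kappa)$.*

The proof is in Appendix A. If whitening by $\Gamma$ leaves condition number $r$, the attacker can add about $\sigma^2\varepsilon(r-1)$ to the risk. Part (b) takes $r=\kappa$. It uses fewer samples than [1], but does not run in nearly linear time. Part (a) needs $r$ as close to one as possible, which is the purpose of the next two theorems.

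**Theorem 2.** *Let $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ be independent, with $n\ge\max\{d,C\}$ and $1\le m\le n$. With probability at least $1-n^{-3}$,*
$$\sum_ib_i\langle z_i,u\rangle^2\ \le_m\ CL^2\big(d+\sqrt{mn}+\sqrt{md}\,n^{1/4}\big)\|u\|^2.$$

The proof is in Appendix B. A Frobenius-norm bound on $\sum_ib_i(z_iz_i^\top-I)$ pays $d\sqrt m$, because each point interacts with itself. We sum instead over cycles through four distinct points, and we flatten that sum into a matrix by placing opposite corners of the cycle on the same side. The terms with repeated points are handled by exact identities.

**Theorem 3.** *Under the assumptions of Theorem 1(a), with probability at least $1-n^{-2}$,*
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\delta,\qquad\delta:=\varepsilon\log\frac1\varepsilon+\sqrt{\frac{\bar d}n}+L^2\Big(\frac{\varepsilon^2d^2}n\Big)^{1/4}.$$

The proof is in Appendix C. For $n<d^2$ it uses Theorem 2. For $n\ge d^2$ it follows the fourth-moment comparison of Kothari, Manohar and Zhang [14], keeping track of the sample size.

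## 5. Poisoning attacks that hide from efficient algorithms

We use two standard restricted models of computation. In the statistical-query model [9], an algorithm submits functions $\phi(x,y)\in[0,1]$. The oracle $\mathrm{VSTAT}(n)$ returns $p=\mathbb E\phi$ up to an error of $\max\{1/n,\sqrt{p(1-p)/n}\}$. In the low-degree model [4, 16], one asks whether a polynomial can distinguish two distributions.

**Definition 4.** A risk level $\varrho$ is *$D$-hard* if there exist:

- Gaussian linear models $G_v$, indexed by unit vectors $v$, with condition number at most $\kappa$;
- distributions $P_v$ within total variation distance $\varepsilon/2$ of $G_v$;
- a reference distribution $Q$;

such that the following hold for uniformly random $v$.

1. For some $\mathrm{VSTAT}(n)$ oracle for $P_v$, no algorithm making at most $e^{D/20}$ queries reaches $\mathcal R\le\varrho\sigma^2$ with probability above $1/3$.
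2. Let $\mathbf P=\mathbb E_vP_v^{\otimes2n}$ and $\mathbf Q=Q^{\otimes2n}$. Let $F\in L^2(\mathbf Q)$ be a polynomial of degree at most $D$ in the features, with arbitrary dependence on the labels. Then $|\mathbb E_{\mathbf P}F-\mathbb E_{\mathbf Q}F|\le0.1\sqrt{\operatorname{Var}_{\mathbf Q}F}$.
3. Suppose an estimator reaches $\mathcal R\le\varrho\sigma^2$ with probability $0.9$ from $n$ poisoned samples of every $G_v$. Then two calls to it distinguish $\mathbf P$ from $\mathbf Q$, with error probability at most $1/3$ under each.

Taking $D=\log^2n$ excludes every polynomial number of queries.

**Theorem 5.** *Let $C\log n\le D\le d\le n$, $\ n^{-1/2}\le\varepsilon\le1/2$ and $\kappa\ge2$.*

*(a) The level $c\,\varepsilon\min\{1,\ D^{-1/2}(\varepsilon^2d^2/n)^{1/4}\}$ is $D$-hard.*

*(b) If $n\le c\,\varepsilon^2d^2/D^2$, the level $\varepsilon\kappa/1600$ is $D$-hard.*

*(c) If $n\le c\,\varepsilon^2d^2/D^2$ and $\kappa\ge400/\varepsilon$, every finite level is $D$-hard.*

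The proof is in Appendix D. The restriction on $\varepsilon$ loses nothing: For $\varepsilon<n^{-1/2}$, the level in (a) is below $d/n$ and the regime of (b) and (c) is empty.

The attack uses the hidden-direction method of [7], with moments matched conditionally on the label as in [8]. The clean features lack an amount $\gamma$ of variance along $v$. The attacker restores it with points at distance about $\sqrt{\gamma/\varepsilon}$. These points can cancel a correlation of size $\sqrt{\varepsilon\gamma}$ with the label while matching three moments. What remains is a fourth moment of size $\gamma^2/\varepsilon$, which neither model of computation detects below about $d/\sqrt n$. Explicit control of all higher moments gives the sharp dependence on $\varepsilon$ and $\gamma$.

## 6. Overparameterized data models

Now let the number of features $p$ be arbitrary. Assume that $\|\beta\|\le1$, that $\sigma\le1$, and that the eigenvalues of $\Sigma$ satisfy $\lambda_j\le j^{-\alpha}$ for a known $\alpha>1$. The eigenvectors are unknown. We reduce the dimension with a random projection, which the attacker cannot influence, and then apply Theorem 1(a).

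**Theorem 6.** *Let $\varepsilon\le c$ and $n\ge n_0(\alpha)$. There is an estimator, computable in time polynomial in $n$ and $p$, that with probability at least $0.9$ satisfies*
$$\mathcal R\le C_\alpha\Big(n^{-\frac\alpha{\alpha+1}}+\varepsilon^2\log\frac1\varepsilon+L^2\Big(\frac{\varepsilon^6}n\Big)^{\frac\alpha{4\alpha+2}}\Big).$$
*Conversely, let $\varepsilon\ge n^{-1/2}$ and $C\log n\le D\le\frac12n^{1/(4\alpha+2)}$. Then the level $cD^{-1/2}(\varepsilon^6/n)^{\alpha/(4\alpha+2)}$ is $D$-hard, with models in this class that have $\sigma^2\ge1/2$.*

The proof is in Appendix E. Using regression depth after the same projection removes the third term, at exponential cost. That term dominates when
$$n^{-\frac{3\alpha+1}{6\alpha+6}}\ll\varepsilon\ll n^{-\frac\alpha{2\alpha+4}}.$$
As $\alpha\to1$, an unrestricted learner keeps the clean rate with up to about $n^{3/4}$ poisoned points. The corresponding computational threshold is about $n^{2/3}$.

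## 7. Discussion

The upper and lower bounds describe the same quantity, namely the fraction of the variance in one direction that an attacker can supply unnoticed. For efficient learners this fraction is about $(\varepsilon^2d^2/n)^{1/4}$, and it costs $\varepsilon$ times as much in risk. When the fraction reaches one, only a bound on $\kappa$ limits the damage.

Our lower bounds concern restricted models of computation, and do not rule out all polynomial-time algorithms. In particular, lattice methods can evade such bounds when the noise is exponentially small [20]. Theorem 5(c) is therefore best read as evidence about polynomially large risk levels. We also leave two transition windows open: $n$ within logarithmic factors of $\varepsilon^2d^2$, and, below that sample size, $\kappa$ within a constant factor of $1/\varepsilon$.

The semidefinite program is too large for practical use. It would be useful to have a fast algorithm with the same guarantee, and to know how far the trade-off extends beyond Gaussian features.

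## Appendix A. Proof of Theorem 1

The singular values of an $m\times d$ standard Gaussian matrix are at most $\sqrt m+\sqrt d+t$, and for $m\ge d$ at least $\sqrt m-\sqrt d-t$, except with probability $2e^{-t^2/2}$ (see [19]). A union bound gives, with probability at least $1-n^{-3}$ and for all nonempty $J\subseteq[n]$,
$$\|\operatorname{avg}z_iz_i^\top-I\|\le C\sqrt{\bar d/n},\qquad\Big\|\sum_{i\in J}z_iz_i^\top\Big\|\le C\Big(\bar d+|J|\log\frac{en}{|J|}\Big).\tag{5}$$

**Lemma 7.** *Let $\omega=C(\varepsilon\log(1/\varepsilon)+\sqrt{\bar d/n})\le1$. Fix $r\ge1$ such that $E:=\bar d/n+\varepsilon(r-1)+\varepsilon r\omega\le c$. With probability at least $1-2n^{-3}$, we have $\mathcal R(\hat\beta_\Gamma)\le C\sigma^2E$ simultaneously for all $\Gamma$ such that $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ has condition number at most $r$.*

*Proof.* Rescaling $\Gamma$ does not change the estimator, so assume $\Sigma\preceq\Gamma\preceq r\Sigma$. Let $\mathcal B$ be the set of replaced indices and let $\tilde z_i=\Sigma^{-1/2}\tilde x_i$. Put $c_i=1$ on $\mathcal B$ and $c_i=1-w_i$ elsewhere. Then $\sum_ic_i\le2k$. By (5) and convexity,
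$$\sum_ic_iz_iz_i^\top\preceq n\omega I,\qquad\sum_{i\notin\mathcal B}w_iz_iz_i^\top\succeq n(1-\omega)I.$$
The indicator of the unreplaced points is a feasible weight vector, with objective at most $n(1+\omega)$. Hence $\sum_iw_i\tilde z_i\tilde z_i^\top\preceq n(1+\omega)rI$. Subtracting,
$$\sum_{i\in\mathcal B}w_i\tilde z_i\tilde z_i^\top\preceq n(r-1+2r\omega)I.$$

Let $\ell(u)=\operatorname{avg}(|\xi_i-\langle u,z_i\rangle|-|\xi_i|)$, and fix $t\in(0,1]$. For $\|u\|=t$,
$$\mathbb E\ell(u)=\sqrt{2/\pi}\,\big(\sqrt{1+t^2}-1\big)\ge t^2/4.$$
The increments of $\ell-\mathbb E\ell$ have sub-Gaussian norm at most $C\|u-u'\|/\sqrt n$. The tail form of Dudley's inequality [19, Theorem 8.1.6] gives $\sup_{\|u\|\le t}|\ell-\mathbb E\ell|\le Ct\sqrt{\bar d/n}$ with probability at least $1-n^{-3}$.

Let $\tilde\ell(u)$ be the weighted LAD objective at $\beta+\sigma\Sigma^{-1/2}u$, minus its value at $\beta$, divided by $\sigma n$. For $\|u\|=t$, the triangle inequality and Cauchy–Schwarz give
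$$\begin{aligned}\tilde\ell(u)&\ge\ell(u)-\frac1n\sum_ic_i|\langle u,z_i\rangle|-\frac1n\sum_{i\in\mathcal B}w_i|\langle u,\tilde z_i\rangle|\\&\ge\frac{t^2}4-t\Big(C\sqrt{\bar d/n}+\sqrt{2\varepsilon\omega}+\sqrt{\varepsilon(r-1+2r\omega)}\Big).\end{aligned}$$
This is positive for the deterministic choice $t=C\sqrt E\le1$. Since $\tilde\ell$ is convex and $\tilde\ell(0)=0$, every minimizer has $\|u\|\le t$. Its risk is $\sigma^2\|u\|^2$. ∎

*Proof of Theorem 1.* For (b), take $\Gamma=I$ and $r=\kappa$. For (a), Theorem 3 allows $\Gamma=\hat\Sigma$ and $r=1+C\delta\le2$. Then $E\le C(\bar d/n+\varepsilon\delta)$, and $\varepsilon\sqrt{\bar d/n}\le\varepsilon^2+\bar d/n$. ∎

## Appendix B. Proof of Theorem 2

**Matrix Chernoff inequality [18].** *Let $Y_j$ be independent positive semidefinite $N\times N$ matrices with $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j\|\le\mu$. Then $\Pr(\|\sum_jY_j\|\ge t)\le N(e\mu/t)^{t/R}$ for $t\ge e\mu$.*

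Set
$$g_i=\sqrt d\,z_i/\|z_i\|,\qquad P_i=g_ig_i^\top,\qquad H_i=P_i-I.$$
Let $p_i,h_i\in\mathbb R^{d^2}$ be the vectorizations of $P_i,H_i$, and let $\mathbf H=[h_1,\dots,h_n]$. We have
$$P_i^2=dP_i,\qquad\operatorname{tr}H_i=0,\qquad H_i^2=(d-2)H_i+(d-1)I,\qquad\|h_i\|\le d.$$
Also $\mathbb Eh_ih_i^\top\preceq2I$, since for symmetric $Y$,
$$\operatorname{Var}(g_i^\top Yg_i)=\tfrac{2d}{d+2}\big(\|Y\|_F^2-(\operatorname{tr}Y)^2/d\big).$$
Standard Gaussian and spherical tail bounds, together with matrix Chernoff, give the following with probability at least $1-n^{-30}$, for all distinct $i,j,i'$:
$$\|z_i\|^2\le CdL,\quad\langle g_i,g_j\rangle^2\le CdL,\quad|g_i^\top H_jg_{i'}|\le CdL,\quad\sum_iP_i\preceq CLnI.\tag{6}$$
Write $S=n+d^2$. We first prove two norm bounds, and then build the certificate from them.

**Lemma 8.** *Let $F$ be a fixed matrix with at most $n^2$ rows, acting on $\mathbb R^{d^2}\otimes\mathbb R^\ell$. With probability at least $1-n^{-30}$,*
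$$\|F(\mathbf H\otimes I_\ell)\|^2\le CL\Big(n\|F\|^2+\max_j\|F(p_j\otimes I_\ell)\|^2\Big).$$
*In particular, $\|\mathbf H\|^2\le CLS$ with this probability.*

*Proof.* The left side equals $\|\sum_jY_j\|$, where $Y_j=F(h_jh_j^\top\otimes I)F^\top$. These matrices satisfy $\mathbb EY_j\preceq2FF^\top$ and $\|Y_j\|\le d^2\|F\|^2$.

Apply matrix Chernoff to $Y_j\mathbf 1\{\|Y_j\|\le R\}$ for each $R=2^a\|F\|^2$ with $0\le a\le\lceil2\log_2d\rceil$. With the stated probability, every truncated sum has norm at most $C(n\|F\|^2+LR)$. Use the smallest $R$ that truncates nothing. It is at most $\|F\|^2+2\max_j\|Y_j\|$. Finally, $h_j=p_j-\operatorname{vec}I$ gives
$$\|Y_j\|\le2\|F(p_j\otimes I)\|^2+2d\|F\|^2,$$
and $d\le n$. For the last claim, take $F=I$ and $\ell=1$. ∎

**Lemma 9.** *Let $T$ be the $n^2\times n^2$ matrix with*
$$T_{(i,i'),(j,j')}=\operatorname{tr}(H_iH_jH_{i'}H_{j'})$$
*when the four indices are distinct, and zero otherwise. With probability at least $1-n^{-10}$, $\|T\|\le CL^3nS$.*

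*Proof.* First take four independent samples of size $n$, marked by superscripts. Let $T'$ have entries $\operatorname{tr}(H^1_iH^2_jH^3_{i'}H^4_{j'})$, with no restriction on the indices. The bounds (6) also hold for the pooled sample. Define a linear map $\Psi$ by
$$\Psi(\operatorname{vec}Y\otimes\operatorname{vec}Y')=\big(\operatorname{tr}(H^1_iYH^3_{i'}Y')\big)_{i,i'},$$
so that $T'=\Psi(\mathbf H^2\otimes\mathbf H^4)$.

Apply Lemma 8 to sample 2, conditionally on the other three. Then apply it to sample 4 in each of the $n+1$ resulting terms. This gives
$$\|T'\|^2\le CL^2\Big(n^2\|\Psi\|^2+n\max_j\|\Psi(p^2_j\otimes I)\|^2+n\max_{j'}\|\Psi(I\otimes p^4_{j'})\|^2+\max_{j,j'}\|\Psi(p^2_j\otimes p^4_{j'})\|^2\Big).$$
We bound the terms in turn.

- Up to a permutation of columns, $\Psi=(\mathbf H^1\otimes\mathbf H^3)^\top$. Thus $\|\Psi\|^2\le CL^2S^2$.
- For $Y=gg^\top$ with $g=g^2_j$, the entry of $\Psi$ is $(H^3_{i'}g)^\top Y'(H^1_ig)$. So $\|\Psi(p^2_j\otimes I)\|$ is the product of the norms of the $d\times n$ matrices $[H^1_ig]_i$ and $[H^3_{i'}g]_{i'}$. Lemma 8 with $F=I\otimes g^\top$, together with (6), bounds each squared norm by $CL(nd+d^2L)\le CL^2nd$. Hence $\|\Psi(p^2_j\otimes I)\|^2\le CL^4n^2d^2$. The third term is symmetric.
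- By (6), each entry of $\Psi(p^2_j\otimes p^4_{j'})$ is at most $(CdL)^2$ in absolute value. Its squared norm is at most $CL^4n^2d^4$.

Since $nd^2\le S^2$, a union bound gives $\|T'\|\le B:=CL^3nS$ except with probability $n^{-20}$.

Now color $[n]$ uniformly at random with four colors. For a coloring $\chi$, let $T^\chi$ keep the entries of $T$ in which $i,j,i',j'$ have colors $1,2,3,4$. Then $T=256\,\mathbb E_\chi T^\chi$. For fixed $\chi$, the retained block is distributed as a submatrix of $T'$. Also $\|T^\chi\|\le n^2d^4\le n^6$ always. Therefore $\mathbb E\,\mathbb E_\chi(\|T^\chi\|-B)_+\le n^{-14}$. Markov's inequality gives $\|T\|\le256(B+1)$ with the required probability. ∎

*Proof of Theorem 2.* Fix a sample that satisfies (6), $\|\mathbf H\|^2\le CLS$, and Lemma 9. In this proof, equalities between polynomials hold modulo $b_i^2=b_i$, and $\le$ means $\le_m$. For symmetric polynomial matrices, $X\preceq Y$ means $u^\top Xu\le_m u^\top Yu$.

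We use the following rules. Each step raises the degree by a bounded amount.

- Certified nonnegative polynomials are closed under sums and products. They include $b_i$ and $1-b_i$.
- Matrix inequalities are preserved by congruence with a polynomial matrix, by substitution for $u$.
- For a numerical matrix $X$ and a polynomial vector $a$, we have $\pm a^\top Xa\le\|X\|\|a\|^2$.
- If a polynomial matrix $Y$ has $\|Y\|_F^2\le t^2$ for a number $t>0$, then $a^\top Ya\le t\|a\|^2$. Indeed, $2t\,a^\top Ya\le t^2\|a\|^2+\|Ya\|^2$, and $\|Y\|_F^2\|a\|^2-\|Ya\|^2$ is a sum of squares by Lagrange's identity.

Put
$$K=\sum_ib_i,\qquad M=\sum_ib_iP_i,\qquad N=\sum_ib_iH_i=M-KI.$$
Then $0\le K\le m$ and $0\preceq M\preceq CLnI$, so $\pm N\preceq CLnI$. Also $\|N\|_F^2=\|\mathbf Hb\|^2\le CLmS$.

*Step 1: cycles.* Let $D_t$ be the sum of $b_{i_1}\cdots b_{i_t}\operatorname{tr}(H_{i_1}\cdots H_{i_t})$ over distinct indices. Inclusion–exclusion and the formula for $H_i^2$ give
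$$D_2=\|N\|_F^2-(d^2-d)K,\qquad D_3=\operatorname{tr}N^3-3(d-2)\|N\|_F^2+2\sum_ib_i\operatorname{tr}H_i^3.$$
Applying $\pm N\preceq CLnI$ to the columns of $N$ gives $\pm\operatorname{tr}N^3\le CLn\|N\|_F^2$. Also $|\operatorname{tr}H_i^3|\le d^3\le nS$, and $D_4=(b\otimes b)^\top T(b\otimes b)$. Hence
$$\pm D_2\le CLmS,\qquad\pm D_3\le CL^2mnS,\qquad D_4\le CL^3m^2nS.\tag{7}$$

*Step 2: paths.* Let $Y$ be the symmetric $n\times n$ matrix with zero diagonal and
$$Y_{ii'}=b_ib_{i'}\sum_{j\notin\{i,i'\}}b_j\,g_i^\top H_jg_{i'}.$$
Expand $\|Y\|_F^2$, with middle indices $j,j'$. By (6), the terms with $j=j'$ total at most $Cm^3d^2L^2$. The other terms have four distinct indices and coefficient $\operatorname{tr}(P_iH_jP_{i'}H_{j'})$. Substituting $P=H+I$ shows that their sum is
$$D_4+2(K-3)D_3+(K-2)(K-3)D_2.$$
By (7) and $m\le n$,
$$\|Y\|_F^2\le CL^3m^2nS=:\theta_0^4.$$
Let $Z$ have rows $b_ig_i^\top$, so that $Z^\top Z=M$. The last rule, with $a=Zu$, gives $Z^\top YZ\preceq\theta_0^2M$.

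*Step 3: a cubic inequality.* The matrix $Z^\top YZ$ is the sum of $b_ib_jb_{i'}P_i(P_j-I)P_{i'}$ over distinct indices. Using $P_i^2=dP_i$,
$$Z^\top YZ=M^3-2dM^2+d^2M-\sum_{i\ne j}b_ib_j\langle g_i,g_j\rangle^2P_i-(K-2)(M^2-dM).$$
By (6), the sum over $i\neq j$ is $\preceq CdLm\,M$. Therefore
$$M^3\preceq(2d+m)M^2+(\theta_0^2+CdLm+2d)M\preceq\theta M^2+\theta^2M,$$
where $\theta=C(\theta_0+d)$. Here we used $m\le\theta_0$ and $dLm\le\theta_0^2$. For $X=M/\theta$,
$$4I-X=(X^2+X-X^3)+(X-I)X(X-I)+(X-2I)^2+X.$$
Each of the four terms is $\succeq0$, so $M\preceq4\theta I$.

Finally, $\sum_ib_iz_iz_i^\top\preceq CL\,M$ by (6), and $\theta_0\le CL^{3/4}(\sqrt{mn}+\sqrt{md}\,n^{1/4})$. ∎

## Appendix C. Proof of Theorem 3

**Matrix Bernstein inequality [18].** *Let $Y_j$ be independent, centered, symmetric $N\times N$ matrices with $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j^2\|\le V$. Then $\Pr(\|\sum_jY_j\|\ge t)\le2N\exp\big(-t^2/(2V+2Rt/3)\big)$.*

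*Feasibility.* The clean list $(z_i)$ satisfies (1) by (5), and (2) by Theorem 2.

For (3), let $n\ge d^2$ and $q_i=\operatorname{vec}(z_iz_i^\top-I)$, so that $\mathbb Eq_iq_i^\top\preceq2I$. Truncate at $\|q_i\|^2\le Cd^2L^2$. This changes no sample except with probability $n^{-4}$, and it changes the second moment by at most $1/n$. Matrix Bernstein then gives, with probability at least $1-n^{-3}$,
$$\|\operatorname{avg}q_iq_i^\top-\mathbb Eq_1q_1^\top\|\le CL^3d/\sqrt n.$$
Now
$$\langle z_i,u\rangle^4=\langle q_i,u\otimes u\rangle^2+2\|u\|^2\big(\langle z_i,u\rangle^2-\|u\|^2\big)+\|u\|^4,$$
and $\mathbb E\langle q_i,u\otimes u\rangle^2=2\|u\|^4$. Together with (1), this proves (3).

Thus (4) has a solution: $A=\Sigma^{1/2}$, $z_i'=z_i$, and $w$ the indicator of $n-k$ unreplaced points. In particular, a pseudo-expectation exists.

*Reduction to one direction.* Fix $v$ with $v^\top\Sigma v=1$. Define
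$$u=A^\top v,\qquad s=\|u\|^2,\qquad t_i=\langle x_i,v\rangle^2,\qquad t_i'=\langle z_i',u\rangle^2.$$
The $t_i$ are numbers, and the other quantities are polynomials in the unknowns. Since $v^\top\hat\Sigma v=\tilde{\mathbb E}s$, it suffices to show $|\tilde{\mathbb E}s-1|\le C\delta$.

Let $b_i=1$ on the replaced set $\mathcal B$, and $b_i=1-w_i$ elsewhere. Modulo (4), we have $b_i^2=b_i$ and
$$2k-\sum_ib_i=k-|\mathcal B|+\sum_{i\in\mathcal B}(1-w_i)^2.$$
We may therefore substitute $(b,u)$ into the certificates for $(z_i')$, and $(b,\Sigma^{1/2}v)$ into those for $(z_i)$. The resulting inequalities have sum-of-squares proofs modulo (4), so they and their pairwise products hold under $\tilde{\mathbb E}$. The constraints also give $(1-b_i)(t_i'-t_i)=0$. Hence, for $j=1,2$,
$$\operatorname{avg}t_i'^{\,j}-\operatorname{avg}t_i^{\,j}=\operatorname{avg}b_it_i'^{\,j}-\operatorname{avg}b_it_i^{\,j}.\tag{8}$$

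*The case $n<d^2$.* Equation (8) with $j=1$, together with (1) and (2), gives
$$|\tilde{\mathbb E}s-1|\le(\eta+\vartheta)(\tilde{\mathbb E}s+1).$$
Here $\sqrt\varepsilon\le(\varepsilon^2d^2/n)^{1/4}$ and $L^2d/n\le\sqrt{d/n}$. So $\eta+\vartheta\le C\delta\le1/2$, and the claim follows.

*The case $n\ge d^2$.* By (5), the $j$-th largest $t_i$ is at most $C(\bar d/j+\log(en/j))$. The numbers $\tilde{\mathbb E}b_i$ lie in $[0,1]$ and sum to at most $2k$. Therefore
$$\tilde{\mathbb E}\operatorname{avg}b_it_i^2\le\tau':=C\big(\bar d^{\,2}/n+\varepsilon\log^2(1/\varepsilon)\big).$$
By (8) with $j=1$, (1), and Cauchy–Schwarz,
$$(s-1)^2\le8\varepsilon\operatorname{avg}b_it_i'^2+8\varepsilon\operatorname{avg}b_it_i^2+4\eta^2(s^2+1).$$
By (8) with $j=2$, and (3),
$$\operatorname{avg}b_it_i'^2\le(3+\tau)s^2-(3-\tau)+\operatorname{avg}b_it_i^2.$$
Let $\Delta=(\tilde{\mathbb E}(s-1)^2)^{1/2}$. Then $|\tilde{\mathbb E}s-1|\le\Delta$ and $\tilde{\mathbb E}s^2\le(1+\Delta)^2$. Combining the last three displays,
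$$\Delta^2\le C(\varepsilon\Delta+\varepsilon\tau+\varepsilon\tau'+\eta^2)+C(\varepsilon+\varepsilon\tau+\eta^2)\Delta^2.$$
The hypotheses make the last coefficient at most $1/2$. Since $\bar d^{\,2}/n\le\tau$, we obtain
$$\Delta\le C\big(\varepsilon+\sqrt{\varepsilon\tau}+\sqrt{\varepsilon\tau'}+\eta\big)\le C\delta.\qquad∎$$

## Appendix D. Proof of Theorem 5

Fix $\gamma\in(0,1)$ such that, for a small absolute constant $c_1$,
$$\gamma^4\le c_1\frac{\varepsilon^2d^2}{nD^2}.\tag{9}$$
We show that the level
$$\varrho_\gamma=\frac{\varepsilon\gamma}{800(1-\gamma)}$$
is $D$-hard, and choose $\gamma$ at the end. The passage from Hermite coefficients to lower bounds follows the methods of [4, 7, 9, 16].

*The clean models.* Let $a^2=\varepsilon\gamma/200$ and $\nu=1-\gamma+a^2<1$. Draw independent standard Gaussians $y,\xi\in\mathbb R$ and $z\in\mathbb R^d$. Under $G_v$, set
$$x=sv+(I-vv^\top)z,\qquad s=ay+\sqrt{1-\gamma}\,\xi.$$
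This is a Gaussian linear model with
$$\Sigma=I-(1-\nu)vv^\top,\qquad\beta=(a/\nu)v,\qquad\sigma^2=(1-\gamma)/\nu.$$
Its condition number is $1/\nu$. If $\mathcal R(\hat\beta)\le\varrho_\gamma\sigma^2=a^2/(4\nu)$, then $\|\hat\beta-\beta\|\le\|\beta\|/2$. So $\hat\beta$ makes an angle of at most $30^\circ$ with $v$.

*The attack.* Let $Q=\mathcal N(0,I_{d+1})$. To define $P_v$, we change only the law of $s$ given $y$. Put $q=\varepsilon(1+y^2)/8$. If $q>1/2$, draw $s\sim\mathcal N(0,1)$. Otherwise put
$$\mu=ay,\qquad R^2=\frac{\gamma-(1-q)\mu^2}{5q/2},\qquad t=\frac\mu R,$$
$$o_1=-(1-q)\frac{4t-t^3}3,\qquad o_2=(1-q)\frac{t-t^3}6.$$
Draw $s=U+\sqrt{1-\gamma}\,\xi$, where $U$ is independent of $\xi$ and
$$\Pr(U=\mu)=1-q,\qquad\Pr(U=\pm R)=\frac q4\pm\frac{o_1}2,\qquad\Pr(U=\pm2R)=\frac q4\pm\frac{o_2}2.$$
We have $\mu^2\le q\gamma/25$ and $R^2\ge\gamma/(3q)$, so $t^2\le3q^2/25$. Thus $|o_1|,|o_2|\le q/2$, and the probabilities are valid. Direct substitution gives
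$$\mathbb EU=\mathbb EU^3=0,\qquad\mathbb EU^2=\gamma,\qquad U^2\le B^2:=13\gamma/\varepsilon.$$
So, given any $y$, the first three moments of $s$ are standard Gaussian. The total variation distance between $P_v$ and $G_v$ is at most $2\,\mathbb Eq=\varepsilon/2$.

*Correlations.* Let $\psi_j$ be the orthonormal Hermite polynomials. Put $m_j(y)=\mathbb E[\psi_j(s)\mid y]$ and $A_j=\mathbb E\,m_j(y)^2$. The density $\Lambda_v=dP_v/dQ$ has the expansion $\sum_jm_j(y)\psi_j(\langle v,x\rangle)$. Hence
$$\mathbb E_Q[\Lambda_v\Lambda_{v'}]-1=f(\langle v,v'\rangle),\qquad f(\rho):=\sum_{j\ge4}A_j\rho^j.$$
When $q>1/2$, all $m_j(y)$ with $j\ge1$ vanish. Otherwise, with an independent $\zeta\sim\mathcal N(0,1)$,
$$m_j(y)=\gamma^{j/2}\,\mathbb E\psi_j(U/\sqrt\gamma)=\mathbb E(U+\mathrm i\sqrt\gamma\,\zeta)^j/\sqrt{j!}.$$
Since $\mathbb E|U|^j\le\gamma B^{j-2}$ and $\mathbb E|\zeta|^j\le\sqrt{j!}$, we get $|m_j(y)|\le2^j\gamma B^{j-2}$ for $j\ge4$.

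Let $r=\sqrt{D/d}$. By (9) and $\varepsilon^2n\ge1$, we have $B^2r\le1/8$. Summing a geometric series and using (9) again,
$$f(r)\le512\,\gamma^2B^4r^4\le\frac1{250\,n}.\tag{10}$$
For $0\le\lambda<1$, Mehler's formula gives $\sum_j\lambda^j\psi_j(w)\psi_j(w')\le(1-\lambda^2)^{-1/2}e^{\lambda|ww'|}$. Taking $\lambda=\gamma\rho$,
$$f(\rho)\le(1-\gamma^2\rho^2)^{-1/2}e^{\rho B^2}\qquad(0\le\rho\le1).$$
In particular $\Lambda_v\in L^2(Q)$, which justifies the expansion.

For independent uniform $v,v'$, the overlap $\rho=\langle v,v'\rangle$ has density at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. For $\rho\ge r$ we have $\rho B^2\le d\rho^2/8$. Since $d\ge16$,
$$\mathbb E\big[f(|\rho|)\mathbf 1\{|\rho|>r\}\big]\le2\sqrt d\int_r^1e^{-(d-4)\rho^2/2+d\rho^2/8}\,d\rho\le2\sqrt d\,e^{-D/4}.\tag{11}$$

*Statistical queries.* Fix a query $\phi$, with means $p_0$ under $Q$ and $p_v$ under $P_v$. If $p_0$ is not a valid answer for $P_v$, then
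$$\operatorname{Var}_Q\phi\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|<2n(p_v-p_0)^2.$$
Let $V$ be the set of such $v$ for which $p_v-p_0$ has a given sign, and suppose that it has measure $\pi>0$. Apply Cauchy–Schwarz to $\phi-p_0$ and $\mathbb E[\Lambda_v\mid v\in V]-1$. With (11), this gives
$$\frac1{2n}\le\mathbb E\big[f(\langle v,v'\rangle)\mid v,v'\in V\big]\le f(r)+2\pi^{-2}\sqrt d\,e^{-D/4}.$$
By (10) and $D\ge C\log n$, we get $\pi\le e^{-D/10}$.

Let the oracle answer $p_0$ whenever that is valid. Fix the algorithm's random bits, and consider the run in which every answer is $p_0$. Its queries and its output do not depend on $v$. With at most $e^{D/20}$ queries, the real run agrees with it except with probability $2e^{-D/20}$ over $v$. A fixed output lies within $30^\circ$ of $v$ with probability at most $4/(3d)$. This proves property 1.

*Low-degree tests.* Project $d\mathbf P/d\mathbf Q$ onto the functions of degree at most $D$ in the features. The squared norm of the projection is
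$$\sum_{j_1+\dots+j_{2n}\le D}\mathbb E\rho^{\,j_1+\dots+j_{2n}}\prod_iA_{j_i}\le(1+f(r))^{2n}\le1.01.$$
Here we used $A_0=1$, $A_1=A_2=A_3=0$, and $0\le\mathbb E\rho^j\le(j/d)^{j/2}\le r^j$ for $1\le j\le D$. The constant function contributes $1$ to this sum. Cauchy–Schwarz gives property 2.

*From estimation to testing.* Split the $2n$ samples in half. Rotate the features of each half by its own uniformly random orthogonal matrix, run the estimator, and rotate the output back. Declare $\mathbf P$ if both outputs are nonzero and their angle is at most $60^\circ$.

Under $\mathbf Q$, nonzero outputs have independent uniform directions, so the test errs with probability at most $4/d$. Under $P_v$, each half can be coupled with a clean sample so that at most $\varepsilon n$ points differ, except with probability $e^{-\varepsilon n/6}$. Both outputs then lie within $30^\circ$ of $v$ with probability at least $0.8-2e^{-\varepsilon n/6}\ge2/3$. This proves property 3.

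*Choice of $\gamma$.* For (a), take $\gamma=c\min\{1,(\varepsilon^2d^2/(nD^2))^{1/4}\}\le1/2$, so that $1/\nu\le2$. In (b) and (c), condition (9) holds for every $\gamma<1$. For (b), take $\gamma=1-1/\kappa$. Then $1/\nu\le\kappa$ and $\varrho_\gamma=\varepsilon(\kappa-1)/800\ge\varepsilon\kappa/1600$. For (c), every $\gamma\ge1/2$ has $1/\nu\le1/a^2\le400/\varepsilon$, and $\varrho_\gamma\to\infty$ as $\gamma\to1$. ∎

## Appendix E. Proof of Theorem 6

*Upper bound.* Let
$$r=\Big\lceil\min\big\{n^{1/(\alpha+1)},\ (n/\varepsilon^6)^{1/(4\alpha+2)}\big\}\Big\rceil,\qquad d=2r+1.$$
If $p\le d$, take $\Pi=I$. Otherwise let $\Pi$ be an independent $p\times d$ standard Gaussian matrix.

We bound the approximation error by the range-finder argument of [11]. Work in the eigenbasis of $\Sigma$, and use subscripts 1 and 2 for the first $r$ coordinates and the rest. Put $\theta=\Pi_1^\dagger\beta_1$. Since $\mathbb E(\Pi_1\Pi_1^\top)^{-1}=I/r$,
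$$\mathbb E\,\mathcal R(\Pi\theta)=\beta_2^\top\Sigma_2\beta_2+\frac{\|\beta_1\|^2}r\operatorname{tr}\Sigma_2\le C_\alpha r^{-\alpha}.$$
By Markov's inequality, $\mathcal R_0:=\min_\theta\mathcal R(\Pi\theta)\le C_\alpha r^{-\alpha}$ with probability $0.99$.

Given $\Pi$, the pair $(\Pi^\top x,y)$ follows a Gaussian linear model with noise variance $\sigma^2+\mathcal R_0\le C_\alpha$. We have $d\le C\sqrt n$ and $\varepsilon d\le Cn^{1/6}$, so Theorem 1(a) applies for $n\ge n_0(\alpha)$. Let $\hat\theta$ be its output. By Pythagoras, $\mathcal R(\Pi\hat\theta)$ is $\mathcal R_0$ plus the excess risk in the projected model. Thus
$$\mathcal R(\Pi\hat\theta)\le C_\alpha\Big(r^{-\alpha}+\frac{r+L}n+\varepsilon^2\log\frac1\varepsilon+L^2\sqrt r\,\Big(\frac{\varepsilon^6}n\Big)^{1/4}\Big).$$
Substituting $r$ gives the claim.

*Lower bound.* Let $p=d=\lfloor(n/\varepsilon^6)^{1/(4\alpha+2)}\rfloor$. Then $D\le d\le n$ and $\varepsilon^2d^2\le n$. Take the models of Theorem 5(a) and multiply the features by $d^{-\alpha/2}$. This changes neither the risk nor the hardness.

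All eigenvalues are now at most $d^{-\alpha}$, and $1/2\le\sigma^2\le1$. Moreover,
$$\|\beta\|^2=d^\alpha a^2/\nu^2\le d^\alpha\varepsilon\gamma\le d^{\alpha+1/2}(\varepsilon^6/n)^{1/4}\le1.$$
So the models lie in the class. The hard level is $cD^{-1/2}\sqrt d\,(\varepsilon^6/n)^{1/4}$, which has the stated order. ∎

## References

[1] D. Adil, J. Błasiok, H. Chen, D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

[2] P. Anderson, A. Bakshi, M. Majid, S. Tiegel. Sample-optimal private regression in polynomial time. STOC, 2025.

[3] A. Bakshi, A. Prasad. Robust linear regression: optimal rates in polynomial time. STOC, 2021.

[4] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. COLT, 2021.

[5] Y. Cherapanamjeri, E. Aras, N. Tripuraneni, M. I. Jordan, N. Flammarion, P. L. Bartlett. Optimal robust linear regression in nearly linear time. Preprint, 2020.

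[6] I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. STOC, 2025.

[7] I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

[8] I. Diakonikolas, W. Kong, A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA, 2019.

[9] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. Journal of the ACM, 2017.

[10] C. Gao. Robust regression via multivariate regression depth. Bernoulli, 2020.

[11] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.

[12] A. Jambulapati, J. Li, T. Schramm, K. Tian. Robust regression revisited: acceleration and improved estimation rates. NeurIPS, 2021.

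[13] A. Klivans, P. K. Kothari, R. Meka. Efficient algorithms for outlier-robust regression. COLT, 2018.

[14] P. K. Kothari, P. Manohar, B. H. Zhang. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. ALT, 2022.

[15] P. K. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[16] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[17] A. Pensia, V. Jog, P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

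[20] I. Zadik, M. J. Song, A. S. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
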